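# A limit law for the condition number in random sampling of band-limited functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-theoretic error bounds for interpolating neural networks depend on the condition number of the Fourier matrix of the training points. This work finds its limiting distribution for $N$ consecutive frequencies and $\beta N$ independent uniform points, for every $\beta>1$. First, we show that the limiting distribution of the singular values is regularly varying at zero, with an explicit index $\lambda(\beta)$. Then, we show that the rescaled smallest singular values converge to a Poisson process. Consequently, the condition number, divided by a deterministic factor $N^{1/\lambda+o(1)}$, has a Fréchet limit. This replaces the bounded condition number predicted by a MANOVA heuristic, and determines what the resulting network error bound can give at any fixed oversampling ratio.

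## 1 Introduction

Sampling theory has been used to bound the error of neural networks that interpolate band-limited data. For $n$ training points $x_j\in[-\pi,\pi]$, Giryes [1, Theorem 5] bounds the squared error of a univariate network with bounded weights by $O(\kappa^2/N^3)$. Here $\kappa$ is the condition number of the $n\times N$ matrix $D=(e^{ikx_j})$, $|k|\le (N-1)/2$. For independent uniform points and a fixed ratio $\beta=n/N>1$, an analogy with MANOVA spectra leads him to the estimate $\kappa\le(\sqrt\beta+1)^2/(\sqrt\beta-1)^2$, and so to conjecture the rate $O(n^{-3})$.

This raises the question of how $\kappa$ is really distributed. The answer decides how far the bound can be pushed. It also governs the stability of least squares reconstruction from random samples.

In this work we find the limit law. Let $\lambda=\lambda(\beta)>0$ solve
$$
I(\lambda):=\frac2\pi\int_0^\infty\frac{e^{-\lambda s}}{\cosh s}\,ds=\frac1\beta. \tag{1}
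$$
We show that there is a deterministic sequence $b_N=N^{1/\lambda+o(1)}$ such that
$$
\mathbb P(\kappa\le z\,b_N)\longrightarrow \exp(-z^{-\lambda}),\qquad z>0. \tag{2}
$$
Thus $\kappa$ is neither bounded nor concentrated. One consequence needs no normalization: the two smallest singular values satisfy $\mathbb P(s_1/s_2\le z)\to z^\lambda$ for $0\le z\le1$.

Our contribution has two parts. Theorem 8 shows that the limiting distribution function $F$ of the singular values is regularly varying at zero with index $\lambda$. Theorem 9 gives the joint limit of the smallest singular values and proves (2). The factor $b_N$ is given by a quantile of $F$; we do not find its slowly varying part in closed form.

The proof starts with a large deviation analysis. It shows that a very small singular value comes from an interval on which the samples thin out according to an explicit profile. Such an analysis determines probabilities only up to factors $N^{o(1)}$, which is too coarse for a limit law. The main step removes this loss by moving a single sample. If its distance from the center of the profile is multiplied by $e^u$, the singular value is multiplied by about $e^{-u}$. Counting these moves gives the exact asymptotic ratio of two rare probabilities.

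## 2 Related work

MANOVA spectra occur when both the rows and the columns of a Fourier matrix are chosen at random [2], and have been observed for random subsets of many structured frames [3]. Consecutive frequencies behave differently, as the strong signal amplification noted in [4] indicates. They give a bounded condition number when $n\ge CN\log N$ [5], [6]. Recent work treats the expected reconstruction risk under random sampling [7] and exponential ill-conditioning for deterministic nodes [8].

At a fixed ratio $n/N$, the limiting spectral moments were computed in [9], [10]. Tucci and Whiting proved that a limiting distribution exists [11]. They also bounded the largest singular value and showed that the smallest one is at most $N\exp(-C\sqrt N)$ with high probability in the square case [12].

Closest to our results are the simulations of Nordio, Chiasserini and Viterbo [9], [13]. They suggest that the limiting distribution follows a power law near zero, and that $NF$ describes the lower tail of the smallest singular value. Theorems 8 and 9 prove precise forms of both observations. We know of no earlier limit law for $s_1$ or $\kappa$ at a fixed oversampling ratio.

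Several of our tools have a long history. Potentials constrained by a density of nodes go back to Rakhmanov [14]. Lemma 1 uses comb mappings [15] and a harmonic comparison of the kind used for sharp conjugate function inequalities [16]. Lemma 2 is a Faber-type construction in the manner of Widom [17]. Deriving Poisson statistics from independent boxes follows Molchanov [18] and Minami [19].

## 3 Sampling and potential theory preliminaries

Fix $\beta>1$. Constants $C$ depend only on $\beta$ and on any displayed subscripts. We write $\operatorname{sinc}z=\sin z/z$.

**The sampling matrix.** Let $N$ be odd, $n=\lceil\beta N\rceil$, and let the $x_j$ be independent and uniform. Denote the singular values of $D/\sqrt N$ by $s_1\le\dots\le s_N$, so that $\kappa=s_N/s_1$. Let $\mathcal N(x)=\#\{k:s_k\le x\}$.

By [11], the mean eigenvalue distribution of $DD^*/N$ converges weakly. Hence there is a distribution function $F$, depending on $\beta$, such that $\mathbb E\mathcal N(x)/N\to F(x)$ at its continuity points.

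**Trigonometric polynomials.** For odd $M$, put $\mathsf e(x)=e^{2\pi ix/M}$ and $\mathcal T_M=\operatorname{span}\{\mathsf e^k:|k|<M/2\}$. For $p\in\mathcal T_M$ and a finite set $Y\subset\mathbb R/M\mathbb Z$, define
$$
\|p\|^2=\int_0^M|p|^2=\sum_{m=1}^M|p(m)|^2\ge\|p\|_\infty^2,\qquad \|p\|_Y^2=\sum_{y\in Y}|p(y)|^2. \tag{3}
$$
Let $s_k(Y)$ be the singular values of $p\mapsto p|_Y$, and let $\mathcal N$ count them. For $M=N$ and $Y=\{Nx_j/2\pi\}$ they are the values above. The count $\mathcal N(x)$ is the largest dimension of a subspace on which $\|p\|_Y\le x\|p\|$. In particular, adding samples cannot increase it.

On the circle, $|x-y|$ denotes arc length. The chordal distance $d(x,y)=\frac M{2\pi}|\mathsf e(x)-\mathsf e(y)|$ is comparable to $|x-y|$, and is asymptotic to it when $|x-y|=o(M)$.

**Poisson processes.** If $Y$ is Poisson with intensity $\beta$, the Mecke formula [20] states that for $H\ge0$,
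$$
\mathbb E\sum_{y\in Y}H(y,Y)=\beta\,\mathbb E\int H(y,Y\cup\{y\})\,dy. \tag{4}
$$
If $\tilde{\mathbb P}$ is the Poisson law with intensity $\beta e^{-u(x)}$, $u\ge0$, then
$$
\frac{d\mathbb P}{d\tilde{\mathbb P}}=\exp\Big(\sum_{y\in Y}u(y)-\beta\int(1-e^{-u})\Big). \tag{5}
$$

**Green functions.** We use standard potential theory [21]. Let $E\ni0$ be a finite union of bounded open intervals with disjoint closures. Let $G$ be the Green function of $\Omega=\mathbb C\setminus(\mathbb R\setminus E)$, with singularity $-\log|z-w|$. We call $g=G(\cdot,0)$, extended by zero, a *Green function*, and write $A(g)=\frac1\pi\int_{\mathbb R}g$. For $E=(-a,a)$ and $x,y\in E$,
$$
G_a(x,y)=\operatorname{arcosh}\frac{a^2-xy}{a|x-y|}\le\log\frac{4a}{|x-y|}. \tag{6}
$$

Suppose that $f$ is entire, $|f(z)|=O(e^{\sigma|\operatorname{Im}z|})$, and $|f|\le e^\tau$ on $\mathbb R\setminus E$. For any finite set $Z\subset\Omega$ of zeros of $f$,
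$$
\log|f(0)|\le\tau+\sigma A(g)-\sum_{z\in Z}g(z). \tag{7}
$$
Indeed, $P(w)=|\operatorname{Im}w|+\frac1\pi\int_EG(w,x)\,dx$ is harmonic in $\Omega$. Thus $\log|f|+\sum_ZG(\cdot,z)-\sigma P$ is subharmonic and bounded above, and the extended maximum principle gives (7).

**The extremal profile.** Let $g_*(x)=\operatorname{arcosh}(1/|x|)$ for $|x|<1$, and $g_*=0$ on the rest of the line. Since $|\{g_*>s\}|=2/\cosh s$, we have $A(g_*)=1$ and
$$
h(\theta):=\beta\int(1-e^{-\theta g_*})-\pi\theta=\pi\theta\,(\beta I(\theta)-1).
$$
As $I$ decreases from $1$ to $0$, equation (1) has a unique solution. The function $h$ is strictly concave and vanishes at $0$ and $\lambda$. Define
$$
\alpha=-1/h'(\lambda)>0,\qquad \rho(x)=\beta e^{-\lambda g_*(x/\alpha)}.
$$
The profile $\rho$ is continuous and vanishes only at zero. It satisfies
$$
\int g_*(x/\alpha)\rho(x)\,dx=\pi\alpha-1,\qquad \rho(x)\sim\beta\Big(\frac{|x|}{2\alpha}\Big)^{\lambda}\quad(x\to0). \tag{8}
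$$

## 4 The growth of band-limited functions between samples

Inequality (7) limits the size of a band-limited function with many zeros. We first show that, among all sets $E$, a symmetric interval is the unique extremizer for the associated Poisson cost.

**Lemma 1.** *For every Green function $g$ and every $\theta>0$,*
$$
\Delta_\theta(g):=\frac1{A(g)}\int(1-e^{-\theta g})-\pi\theta I(\theta)\ge0.
$$
*If $A(g_m)=1$ and $\Delta_\lambda(g_m)\to0$, then $g_m\to g_*$ in $L^1_{\rm loc}(\mathbb R\setminus\{0\})$.*

*Proof.* By scaling, assume $A(g)=1$. Let $\mu$ be the equilibrium measure of $K=\{0\}\cup\{1/x:x\in\mathbb R\setminus E\}$. On the upper half-plane put
$$
\Phi(z)=\int\log(i/z-is)\,d\mu(s)-\log\operatorname{cap}K=g(z)+i\varphi(z).
$$
Since $\operatorname{Re}(i/z)>0$, this function takes values in the half-strip $S=\{\operatorname{Re}w>0,\ |\operatorname{Im}w|<\pi/2\}$. The measure $\mu$ has no atoms and charges both half-lines. Hence $\Phi$ extends continuously to $\mathbb R\setminus\{0\}$, and $\Phi(iy)\to i\varphi_0$ with $|\varphi_0|<\pi/2$ as $y\to\infty$. The function $g$ is the Poisson integral of its boundary values, so $yg(iy)\to1$.

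Let $\psi(s)=1-e^{-\theta s}$, and let $U$ be the bounded harmonic function on $S$ with boundary values $\psi(\operatorname{Re}w)$. As $\sinh$ maps $S$ conformally onto the right half-plane,
$$
U(w)=\frac1\pi\int_{|v|>1}\frac{\operatorname{Re}\sinh w}{|\sinh w-iv|^2}\,\psi(\operatorname{arcosh}|v|)\,dv.
$$
Substituting $|v|=\cosh r$ and integrating by parts twice gives
$$
\lim_{w\to i\varphi_0}\frac{U(w)}{\operatorname{Re}w}=k(\varphi_0):=\frac{2\theta^2}\pi\int_0^\infty e^{-\theta r}\arctan\frac{\sinh r}{\cos\varphi_0}\,dr.
$$
The function $k$ increases strictly with $|\varphi_0|$, and $k(0)=\theta I(\theta)$. The Poisson formula for $U\circ\Phi$ gives
$$
\int U(\Phi(x))\,dx=\lim_{y\to\infty}\pi y\,U(\Phi(iy))=\pi k(\varphi_0).
$$

In coordinates $w=s+i\varphi$, the bounded function $\psi(s)-U$ vanishes on $\partial S$ and has Laplacian $-\theta^2e^{-\theta s}$. The function $e^{-\theta s}(1-e^{-s})\cos\varphi$ also vanishes on $\partial S$, and its Laplacian is $O(e^{-\theta s})$. By the maximum principle, the first dominates a positive multiple of the second. Therefore
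$$
\Delta_\theta(g)\ge C_\theta^{-1}\int e^{-\theta g}(1-e^{-g})\cos\varphi\,dx+\pi\big(k(\varphi_0)-k(0)\big)\ge0. \tag{9}
$$

Now let $\Delta_\lambda(g)\to0$ along a sequence. Each $g$ is subharmonic off zero and has integral $\pi$ on every horizontal line. Averaging over a disc gives $g(z)\le4/|z|$. By (9), $\varphi_0\to0$ and $\int_{|x|>r}\sinh g\cos\varphi\to0$ for every $r>0$.

The Herglotz representation reads
$$
\sinh\Phi(z)=i\sin\varphi_0+i\int\frac{d\nu(x)}{z-x},
$$
where $\nu\ge0$ has mass $\cos\varphi_0$ and, off zero, density $\pi^{-1}\sinh g\cos\varphi$. Thus $\sinh\Phi(z)\to i/z$. So $g$ converges off the real line to the Green function of $(-1,1)$, whose boundary values are $g_*$.

It follows that $g\,dx\to g_*\,dx$ vaguely. Averaging over small discs also gives $\limsup g(x)\le g_*(x)$ for real $x\ne0$. Together with the bound $4/|x|$, these two facts give local $L^1$ convergence. ∎

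The next lemma shows that (7) is nearly attained on an interval.

**Lemma 2.** *Let $2\le a\le M/4$ and let $Z\subset(-a,a)$ be finite. Put*
$$
v(x)=\pi\sqrt{a^2-x^2}-\sum_{z\in Z}G_a(x,z)
$$
*for $|x|<a$, and $v(x)=0$ otherwise. There is $p\in\mathcal T_M$ such that*
$$
C^{-1}e^{v(x)}-e^{C\sqrt a}\le|p(x)|\le e^{v(x)}+e^{C\sqrt a},\qquad |x|\le M/2.
$$

*Proof.* For $E=(-a,a)$ the domain $\Omega$ is simply connected. A product of Riemann maps gives an analytic $B$ with $\log|B|=-\sum_ZG_a(\cdot,z)$. Set
$$
\sigma=\pi-4/a,\qquad W(z)=B(z)e^{\sigma\sqrt{a^2-z^2}},\qquad \chi(z)=\operatorname{sinc}^2(z/a).
$$
The boundary values $W_\pm$ on the slits have modulus one. By the Plemelj formula,
$$
f(z)=W(z)\chi(z)-\frac1{2\pi i}\int_{|x|\ge a}\frac{(W_+-W_-)(x)\chi(x)}{x-z}\,dx
$$
has no jump across the slits. It grows at most logarithmically at $\pm a$, so it is entire. Also $|f-W\chi|\le a/\operatorname{dist}(z,\partial\Omega)$.

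We have $\operatorname{Re}\sqrt{a^2-z^2}\le a+|\operatorname{Im}z|$ everywhere. Within distance one of a real point with $|x|\ge a-1$, this real part is at most $C\sqrt a$. Averaging $\log|f|$ over unit circles shows that $f$ has exponential type at most $\sigma+2/a$, and that $|f(x)|\le e^{C\sqrt a}$ for $|x|\ge a-1$.

Thus $f\chi$ is integrable and of type at most $\pi$. By Poisson summation, $p(x)=\sum_m(f\chi)(x+mM)$ belongs to $\mathcal T_M$. The terms $m\ne0$ contribute at most $e^{C\sqrt a}$. On $(-a,a)$ we have $C^{-1}e^v\le|W|\chi^2\le e^v$, while $v\le C\sqrt a$ for $|x|\ge a-1$. The bounds follow. ∎

## 5 Limit laws for the smallest singular values

We first study a rare small singular value on a short circle. We then compare $D$ with many independent short circles.

### 5.1 The sampling pattern behind a small singular value

In Sections 5.1 and 5.2, $t\to\infty$ and $M/t^{12}$ stays between two positive constants. The sequence $(t,M)$ is otherwise arbitrary, so the conclusions are uniform when $t$ is replaced by a level in $[t/2,3t]$. The set $Y$ is Poisson with intensity $\beta$ on $\mathbb R/M\mathbb Z$, and
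$$
q(t)=\mathbb P\big(s_1(Y)\le e^{-t}\big).
$$
An event is *negligible* if its probability is eventually at most $e^{-(\lambda+\gamma)t}$ for some $\gamma>0$. A union of $M$ translates of a negligible event is negligible, and so is $\{\#Y>2\beta M\}$.

Call an integer $c$ an *$\eta$-peak* if some $p\in\mathcal T_M$ satisfies $\|p\|_\infty\le e^{2t}$, $|p|\le1$ on $Y$, and $|p(c)|\ge e^{(1-\eta)t}$.

**Lemma 3.** *Fix $0<\eta<1/4$. For large $t$ there is a deterministic family of at most $e^{\eta t}$ Green functions with the following property. Outside an event of probability at most $e^{-2\lambda t}$, if $0$ is an $\eta$-peak, then some member $g$ satisfies*
$$
(1+\eta)\int g-\sum_{y\in Y}\min\{g(y),1/\eta\}\ge(1-2\eta)t. \tag{10}
$$

*Proof.* Let $p$ witness the peak. Put $m=\lceil t\rceil$, $R=8/\eta$ and $f(z)=p(z)\operatorname{sinc}^m(\eta z/m)$. Then $|f(z)|\le e^{2t+(\pi+\eta)|\operatorname{Im}z|}$. Moreover, $|f|\le1$ on $Y$ and for real $|x|\ge Rt$.

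Choose a small constant $\delta$, depending on $\eta$, with $1/\delta$ an integer. Divide the line into *cells* $[k\delta,(k+1)\delta]$ and into *blocks* $[(2k-1)/\delta,(2k+1)/\delta]$. A sample is *regular* if it is alone in its cell and at distance at least $\delta^2$ from its ends.

The number $X$ of irregular samples in one cell satisfies $\mathbb Ee^{\theta X}\le1+C_\theta\delta^2$. Take $\theta=6\lambda/\eta^2$ and then $\delta$ small. By independence and Markov's inequality, $[-2Rt,2Rt]$ contains at most $\eta^2t/2$ irregular samples, except with probability at most $e^{-2\lambda t}$.

Put $r=\delta^3/4$. For real $y$, let $H(y)$ be the maximum of $\log^+|f|$ on $[y-r,y+r]$. Apply the three circles theorem to $f(y+r(w+w^{-1})/2)$ on $1\le|w|\le t$. It gives
$$
\log|f(z)|\le H(y)+\tau\quad\text{for }|z-y|\le2/\delta,\qquad \tau=C_\delta t/\log t. \tag{11}
$$

Let $E$ be the interior of the union of the blocks on which $\max\log|f|>3\tau$. Then $0\in E\subset[-2Rt,2Rt]$, and there are at most $2^{\delta Rt+3}\le e^{\eta t}$ possibilities for $E$. Their Green functions form our family.

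Let $y\in E$ be a regular sample. By (11), $H(y)>2\tau$. We claim that $f$ has a zero $z_y$ with $|z_y-y|<2r$. Otherwise $H(y)+\tau-\log|f|$ is nonnegative and harmonic in that disc. It exceeds $3\tau$ at the center and equals $\tau$ somewhere within distance $r$. This contradicts Harnack's inequality.

The zeros $z_y$ are distinct. Since $g$ is positive and harmonic in $|z-y|<\delta^2$, Harnack's inequality also gives $g(z_y)\ge(1-\delta)g(y)$. By (7),
$$
(1-\eta)t\le3\tau+(1+\eta/\pi)\int g-(1-\delta)\sum_{y\text{ regular}}g(y).
$$
Divide by $1-\delta$. The irregular samples add at most $\eta t/2$ to the truncated sum, and $\tau=o(t)$. This proves (10). ∎

Call an integer $c$ an *$\varepsilon$-center* if
$$
\Big|\#\big(Y\cap(c+tJ)\big)-t\int_J\rho\Big|\le\varepsilon t\quad\text{for every interval }J\subset[-3\alpha,3\alpha].
$$
Put $r_0=\min\{\alpha,1/(200\beta)\}$. Call $Y$ *clumped* if, for some $y\in Y$,
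$$
\sum_{z\in Y\setminus\{y\}}\log^+\frac{r_0t}{|z-y|}>\frac t{20}.
$$

**Lemma 4.** *For every small $\varepsilon>0$ there are $\eta>0$ and $\omega(\varepsilon)>0$, with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, such that outside a negligible event:*

*(a) every $\eta$-peak is an $\varepsilon$-center, and $Y$ is not clumped if it has an $\eta$-peak;*

*(b) any two $\varepsilon$-centers are within distance $\omega(\varepsilon)t$.*

*Moreover, $q(t)=e^{-\lambda t+o(t)}$.*

*Proof.* Fix $g$ from Lemma 3 and write $A=A(g)$. For $\theta\in[\lambda/2,2\lambda]$, use (5) with $u=\theta\min\{g,1/\eta\}$. Truncation decreases $\int(1-e^{-\theta g})$ by at most $|\{g>1/\eta\}|\le\pi\eta A$. Hence, on the event (10),
$$
\frac{d\mathbb P}{d\tilde{\mathbb P}}\le\exp\big(-\theta t-Ah(\theta)-\beta A\Delta_\theta(g)+C\eta(t+A)\big). \tag{12}
$$

Fix a small $\zeta>0$ and suppose that $|A/t-\alpha|>\zeta$ or $\Delta_\lambda(g)>\zeta$. Choose $\theta$ slightly below $\lambda$ if $A/t>\alpha+\zeta$, slightly above $\lambda$ if $A/t<\alpha-\zeta$, and equal to $\lambda$ otherwise. Since $h(\lambda)=0$, $h'(\lambda)=-1/\alpha$ and $\Delta_\theta\ge0$, we get
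$$
\theta t+Ah(\theta)+\beta A\Delta_\theta(g)\ge\lambda t+\gamma_1(t+A),
$$
where $\gamma_1>0$ depends only on $\zeta$. For small $\eta$, all such $g$ together contribute a negligible event.

For the remaining $g$, take $\theta=\lambda$. If $\zeta$ and $\eta$ are small, Lemma 1 shows that the tilted intensity at $tx$ is within $\varepsilon/2$ of $\rho(x)$ in $L^1[-3\alpha,3\alpha]$. This intensity is at most $\beta$. Poisson tail bounds on a fixed fine partition then show that $0$ fails to be an $\varepsilon$-center with $\tilde{\mathbb P}$-probability at most $e^{-\gamma_2t}$, where $\gamma_2>0$ depends only on $\varepsilon$.

The tilted process is a thinning of $Y$. So (4) and an exponential moment of order $1/2$ give
$$
\tilde{\mathbb P}(\text{clumped})\le\beta Me^{-t/40+2\beta r_0t}\le e^{-t/100}.
$$
Multiply these probabilities by (12), choose $\eta$ small, and sum over $g$ and over the $M$ integers. This proves (a).

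Suppose next that $0$ is an $\varepsilon$-center. Integrating over level sets and using (8), we see that (10) holds for $g=g_*(\cdot/\alpha t)$, with $\sqrt\varepsilon$ in place of $\eta$. That event depends only on $Y\cap(-\alpha t,\alpha t)$. By (12), its probability is at most
$$
\exp(-\lambda t+C\sqrt\varepsilon\,t). \tag{13}
$$
By independence, two centers at distance more than $2\alpha t$ form a negligible event. If two centers differ by $\xi t$ with $|\xi|\le2\alpha$, then $|\int_J\rho-\int_{J+\xi}\rho|\le2\varepsilon$ for every interval $J\subset[-\alpha,\alpha]$. As $\rho$ is continuous and has only one zero, compactness forces $\xi\to0$ when $\varepsilon\to0$. This proves (b).

If $s_1\le e^{-t}$, then (3) gives an $\eta$-peak. So (a) and (13) yield the upper bound on $q$.

For the lower bound take $a=(1+\varepsilon)\alpha t$, $g=g_*(\cdot/a)$ and $X=\pi a-\sum_Yg(y)$. Under the tilt $u=\lambda g$, the variable $X$ has mean $(1+\varepsilon)t$ and variance $O(t)$, and $d\mathbb P/d\tilde{\mathbb P}=e^{-\lambda X}$. Hence, with probability at least $e^{-\lambda(1+2\varepsilon)t}$, we have $X\ge(1+\varepsilon/2)t$ and $\#Y\le2\beta M$. On this event, Lemma 2 with $Z=Y\cap(-a,a)$ gives $\|p\|\ge|p(0)|\ge e^{X-C}$ and $\|p\|_Y\le e^{o(t)}$. Thus $s_1\le e^{-t}$. ∎

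The singular functions have their $L^2$ mass at the center, while the mass of their samples stays away from it.

**Lemma 5.** *There is $c_0>0$ such that for every small $\varepsilon$ there is a negligible set $\mathcal B$ of configurations with the following property. Put $\omega=\omega(2\varepsilon)$, and suppose that $Y\notin\mathcal B$ and $s_1(Y)\le e^{-t+\sqrt t}$.*

*Then $\#Y\le2\beta M$, the samples are $e^{-t/20}$-separated, $Y$ has an $\varepsilon$-center, and any two $2\varepsilon$-centers are within distance $\omega t$. Let $c$ be any $2\varepsilon$-center, and let $p$ be a unit vector in the span of the singular functions with singular values at most $e^{-t+\sqrt t}$. Then, uniformly,*
$$
\sum_{|m-c|>\omega t}|p(m)|^2=o(1),\qquad |p(y)|\le e^{-3t/2}\quad\text{for }y\in Y,\ |y-c|\le c_0t. \tag{14}
$$

*Proof.* Put into $\mathcal B$ the exceptions of Lemma 4 for $\varepsilon$ and $2\varepsilon$, and the event $\#Y>2\beta M$. Add the event that $s_1(Y\setminus\{y\})\le e^{-1.1t}$ for some $y\in Y$. By (4), its probability is at most $\beta Mq(1.1t)$, so it is negligible.

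Consider first a unit singular function $p$ with singular value $s\le e^{-t+\sqrt t}$. Every integer with $|p(m)|\ge e^{-\eta t/2}$ is an $\eta$-peak, and at least one such integer exists. Lemma 4 gives the assertions on centers and separation. It also gives $|p(m)|<e^{-\eta t/2}$ for $|m-c|>\omega t$.

Translate $c$ to zero and let $y\in Y$, $|y|\le c_0t$. Apply Lemma 2 with $a=\alpha t$ and $Z=(Y\setminus\{y\})\cap(-a,a)$, and call the resulting polynomial $\ell$. With $B=\log(4\alpha/r_0)$, formula (6) gives
$$
G_a(y,z)\le\min\{G_a(y,z),B\}+\log^+(r_0t/|y-z|).
$$
The superlevel sets of $G_a(y,\cdot)$ are intervals, and $Y$ is not clumped. Therefore
$$
\frac1t\sum_{z\in Z}G_a(y,z)\le\int_{-\alpha}^{\alpha}\min\{G_\alpha(y/t,x),B\}\rho(x)\,dx+2\varepsilon B+\frac1{20}.
$$
The integral is continuous in $y/t$, and by (8) it is at most $\pi\alpha-1$ at zero. For small $c_0$ and $\varepsilon$ we obtain $v(y)\ge3t/4$. Thus
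$$
|\ell(y)|\ge e^{3t/4-C},\qquad\|\ell\|_{Y\setminus\{y\}}\le e^{o(t)},\qquad\|\ell\|\le e^{1.1t+o(t)},
$$
where the last bound uses $Y\notin\mathcal B$.

The singular value equation $\sum_{z\in Y}p(z)\overline{\ell(z)}=s^2\langle p,\ell\rangle$ implies
$$
|p(y)|\,|\ell(y)|\le s\|\ell\|_{Y\setminus\{y\}}+s^2\|\ell\|\le e^{-0.9t+o(t)}.
$$
Hence $|p(y)|\le e^{-1.65t+o(t)}$. Passing to a unit vector in the span multiplies both pointwise bounds by at most $\sqrt M$. This proves (14). ∎

### 5.2 Moving one sample

Lemma 4 determines $q(t)$ only up to a factor $e^{o(t)}$. We now find its ratios up to a factor $1+o(1)$, and show that a short circle typically contributes at most one singular value below a given small level.

**Proposition 6.** *For every fixed $u\in\mathbb R$,*
$$
\frac{q(t+u)}{q(t)}\to e^{-\lambda u},\qquad\text{and}\qquad\frac{\mathbb E\mathcal N(e^{-t})}{q(t)}\to1.
$$

*Proof.* Fix $u\ne0$ and $\zeta>0$. Choose $\xi>0$ small, and then $\varepsilon$ so small that $\omega$ is much smaller than $\xi$. For a configuration covered by Lemma 5, let $c(Y)$ be its first $\varepsilon$-center. Write $Y_y=Y\cup\{y\}$ and $J=[\xi,2\xi]$, and define
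$$
S(Y)=\{y:\ Y_y\notin\mathcal B,\ s_1(Y_y)\le e^{-t},\ y-c(Y_y)\in tJ\}.
$$
Since $\mathbb P(\mathcal B)=o(q(t))$, formula (4) gives
$$
\beta\,\mathbb E|S(Y)|\ge(1-o(1))\Big(\int_J\rho-\varepsilon\Big)t\,q(t). \tag{15}
$$

Fix $Y$ with $S(Y)\ne\emptyset$, choose $y_0\in S(Y)$, and set $c=c(Y_{y_0})$. Replacing one sample changes every count by at most one. So $c$ is a $2\varepsilon$-center of every $Y_y$, and $|c(Y_y)-c|\le\omega t$ whenever $c(Y_y)$ is defined.

For $y\in S(Y)$, let $p$ be a unit singular function for $s_1(Y_y)$, and put
$$
y'=c+e^u(y-c),\qquad \tilde p(x)=\big(p(x)-p(y)\big)\frac{\mathsf e(x)-\mathsf e(y')}{\mathsf e(x)-\mathsf e(y)}.
$$
Then $\tilde p\in\mathcal T_M$ and $\tilde p(y')=0$. By (14), $|p(y)|\le e^{-3t/2}$. The fraction has modulus $d(x,y')/d(x,y)$. By our choice of $\xi$ and $\varepsilon$, this modulus is

- at least $e^{u-\zeta/4}$ for $|x-c|\le\omega t$;
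- at most $1+C_u\xi\le e^{\zeta/4}$ for $|x-c|>c_0t$;
- at most $Cte^{t/20}$ at the remaining points of $Y$.

Using (3) and (14), we get
$$
\|\tilde p\|\ge(1-o(1))e^{u-\zeta/4},\qquad\|\tilde p\|_{Y_{y'}}\le(1+o(1))e^{-t+\zeta/4}.
$$
Hence $s_1(Y_{y'})\le e^{-t-u+\zeta}$.

Let $J'$ be the interval $e^uJ$ enlarged by $(1+e^u)\omega$ at each end. Let $S'(Y)$ consist of all $y'$ for which either $Y_{y'}\in\mathcal B$, or
$$
Y_{y'}\notin\mathcal B,\qquad s_1(Y_{y'})\le e^{-t-u+\zeta},\qquad y'-c(Y_{y'})\in tJ'.
$$
We have shown that the dilation $y\mapsto y'$ maps $S(Y)$ into $S'(Y)$. Thus $|S'(Y)|\ge e^u|S(Y)|$. Applying (4) again,
$$
\beta\,\mathbb E|S'(Y)|\le\Big(\int_{J'}\rho+\varepsilon\Big)t\,q(t+u-\zeta)+\mathbb E[\#Y\,1_{\mathcal B}].
$$
The last term is at most $2\beta M\,\mathbb P(\mathcal B)+e^{-M/C}=o(q(t))$. Comparing with (15) gives
$$
\liminf\frac{q(t+u-\zeta)}{q(t)}\ge e^u\,\frac{\int_J\rho-\varepsilon}{\int_{J'}\rho+\varepsilon}.
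$$
Let $\varepsilon\to0$ and then $\xi\to0$. By (8), the right side tends to $e^ue^{-(\lambda+1)u}=e^{-\lambda u}$. Replacing $u$ by $u+\zeta$ and letting $\zeta\to0$, we obtain $\liminf q(t+u)/q(t)\ge e^{-\lambda u}$. The same inequality at level $t+u$ with shift $-u$ proves the first limit.

For the second limit, fix $u>0$ and take $Y\notin\mathcal B$ with $s_1\le e^{-t}$ and center $c$. Choose a noninteger $x_0\in[c,c+1]$ at distance at least $M^{-2}$ from $Y$. In the span of the singular functions counted by $\mathcal N(e^{-t})$, the condition $p(x_0)=0$ has codimension at most one. On that subspace,
$$
p\mapsto\hat p=\frac{2\pi}M\,\frac p{\mathsf e-\mathsf e(x_0)}
$$
is an injective linear map into $\mathcal T_M$, and $|\hat p|=|p|/d(\cdot,x_0)$. For $\|p\|=1$, (14) gives $\|\hat p\|\ge1/(2\omega t)$ and $\|\hat p\|_Y\le Ce^{-t}/t$. If $\varepsilon$ is small in terms of $u$, it follows that
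$$
\mathcal N(e^{-t})\le1+\mathcal N(e^{-t-u}).
$$
Since $M\,\mathbb P(\mathcal B)=o(q(t))$, taking expectations gives
$$
\mathbb E\mathcal N(e^{-t})\le(1+o(1))q(t)+\mathbb E\mathcal N(e^{-t-u}).
$$

Take $u$ large and iterate until the level exceeds $2t$. The remainder is at most $Mq(2t)=o(q(t))$. By uniformity of the first limit, $q(t+ju)\le(2e^{-\lambda u})^jq(t)$ along the way. Thus
$$
q(t)\le\mathbb E\mathcal N(e^{-t})\le\frac{(1+o(1))\,q(t)}{1-2e^{-\lambda u}}.
$$
Let $u\to\infty$. ∎

### 5.3 Cutting the circle

Let $M$ be an odd integer nearest to $t^{12}$, let $\delta=t^{-8}$, and let $N\ge t^{30}$. Take a Poisson process $Y$ of intensity $\beta-\delta$ or $\beta+\delta$ on $\mathbb R/N\mathbb Z$. The *uncut model* is $\mathcal T_N$ sampled on $Y$.

Divide the circle into $\lfloor N/(M(1\pm\delta))\rfloor$ equal arcs $I_j$. They have length $L=M(1\pm\delta)+O(1)$. In the *cut model*, each arc is closed into a circle that carries its $M$ central frequencies. We take the direct sum of these spaces and keep the same samples.

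The largest frequencies of the two models are $\pi(N-1)/N$ and $\pi(M-1)/L$. They differ by more than $\delta$, and the sign in $L$ decides which is larger. We call the models *narrow* and *wide* accordingly.

**Lemma 7.** *For large $t$ and $x\ge e^{-2t}$, there is a random integer $X\ge0$ such that*
$$
\mathcal N_{\rm narrow}(x)\le\mathcal N_{\rm wide}\big((1+2/t)x\big)+X,\qquad \mathbb EX\le\frac5t\,\mathbb E\mathcal N_{\rm narrow}(x)+Ne^{-M/C}.
$$

*Proof.* Let $w$ be the probability density proportional to $\operatorname{sinc}^{2m}(\delta y/2m)$, with $m=\lceil t\rceil$. It has type $\delta$, and $w(y)\le e^{-10t}|y|^{-3}$ for $|y|\ge t^{10}$. Remove a length $t^{10}$ from each end of $I_j$, and let $\chi_j$ be the convolution of $w$ with the indicator of the rest. Then $0\le\chi_j\le1$. On $I_j$ we have $\chi_j\ge1-e^{-10t}$, except on the *seams*, the points within $2t^{10}$ of an end.

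Given $p$ in the narrow model, let $p_j$ be the entire function that agrees with $p$ on $I_j$. Periodize $\chi_jp_j$ onto the circle of the wide model that contains $I_j$, and sum over $j$. The result $Tp$ belongs to the wide model.

On $I_j$, we have $Tp=\chi_jp+r$, where, with cyclic indices,
$$
\sup_{I_j}|r|\le Ce^{-10t}\sum_{k\ne0}k^{-2}\sup_{I_{j+k}}|p|.
$$
Also $\sum_j\sup_{I_j}|p|^2\le C(\|p\|^2+\|p'\|^2)\le C\|p\|^2$. Young's inequality gives
$$
\sum_j\sup_{I_j}|r|^2\le Ce^{-20t}\|p\|^2.
$$

Let $V$ be the span of the narrow singular functions with singular values at most $x$. By rotation invariance of each circle, the form $\int_{\rm seams}|p|^2$ on $V$ has expected trace $(4t^{10}/L)\,\mathbb E\dim V$. Discard its eigenvectors with eigenvalue above $1/t$. Their expected number is at most $5t^{-1}\mathbb E\dim V$.

Impose also the linear conditions $r(y)=0$ at all samples in arcs that contain more than $2\beta M$ samples. Their expected number is at most $Ne^{-M/C}$. On the remaining subspace,
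$$
\|Tp\|\ge(1-1/t)\|p\|,\qquad\|Tp\|_Y\le(x+e^{-9t})\|p\|.
$$
The lemma follows from the variational description of $\mathcal N$. ∎

### 5.4 The lower edge of the spectrum and the condition number

We now return to the matrix $D$.

**Theorem 8.** *For every $\beta>1$, $F$ is positive on $(0,\infty)$ and*
$$
\lim_{x\downarrow0}\frac{F(zx)}{F(x)}=z^\lambda,\qquad z>0.
$$
*Moreover, $\mathbb E\mathcal N(x)\sim NF(x)$ as $x\downarrow0$, uniformly in $N\ge\log^{30}(1/x)$.*

*Proof.* Consider one circle of a cut model. Its number of samples is Poisson with mean $\beta M(1+O(\delta))$. Given that number, its singular values are distributed as $\sqrt{M/L}$ times those of Section 5.1.

For sample counts within $t\sqrt M$ of $\beta M$, the two Poisson probabilities have ratio
$$
\exp\big(O(\delta t\sqrt M+\delta^2M)\big)=1+o(1).
$$
The other counts have probability at most $e^{-t^2/C}$. Fix $z>0$. By Proposition 6 and monotonicity, the counting function $\mathcal N_\circ$ of this circle satisfies
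$$
\mathbb P\big(\mathcal N_\circ(x)\ge1\big)\sim\mathbb E\mathcal N_\circ(x)\sim z^\lambda q(t)\qquad\text{whenever }x\sim ze^{-t}. \tag{16}
$$

The $n$ samples of $D$ can be coupled to lie between Poisson processes of intensities $\beta-\delta$ and $\beta+\delta$, except with probability at most $e^{-\delta^2N/C}$. Apply Lemma 7 to the smaller process with the uncut model narrow, and to the larger with the uncut model wide. For $x=ze^{-t}$, we obtain two cut models whose counting functions satisfy
$$
\mathcal N_-\Big(\frac x{1+2/t}\Big)-X_-\le\mathcal N(x)\le\mathcal N_+\big((1+2/t)x\big)+X_+. \tag{17}
$$
Here we add $N$ to $X_\pm$ when the coupling fails.

Each cut model has $(1+o(1))N/M$ circles. By (16) and Lemma 7, both narrow models have expected count $O(Nq(t)/M)$. Hence $\mathbb EX_\pm=o(Nq(t)/M)$, and
$$
\mathbb E\mathcal N(ze^{-t})\sim z^\lambda Nq(t)/M
$$
uniformly in $N\ge t^{30}$. Let $N\to\infty$ first, comparing with nearby values of $z$ to allow for jumps of $F$. This gives $F(ze^{-t})\sim z^\lambda q(t)/M$, which proves all the assertions. ∎

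Define
$$
a_N=\inf\{x:F(x)\ge1/N\},\qquad b_N=\frac1{a_N}\sqrt{\frac{\log N}{\log\log N}}.
$$
Regular variation [22] gives $NF(a_N)\to1$ and $a_N=N^{-1/\lambda+o(1)}$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a Poisson process of intensity one on $(0,\infty)$.

**Theorem 9.** *For every $\beta>1$ and every fixed $k$,*
$$
\big((s_1/a_N)^\lambda,\dots,(s_k/a_N)^\lambda\big)\to(\Gamma_1,\dots,\Gamma_k)
$$
*in distribution. Moreover, $\mathbb P(\kappa\le zb_N)\to\exp(-z^{-\lambda})$ for every $z>0$.*

*Proof.* Take $t=\log(1/a_N)$, so that $N\ge t^{30}$ for large $N$ and $Nq(t)/M\to1$. The circles of a cut model are independent. By (16), each has a singular value at most $za_N$ with probability $(z^\lambda+o(1))M/N$, and has two with probability $o(M/N)$. Thus the counts $\mathcal N_-(za_N/(1+2/t))$, for finitely many values of $z$, converge jointly to $\#\{j:\Gamma_j\le z^\lambda\}$.

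In the left inequality of (17), the difference of the two sides is a nonnegative integer whose mean tends to zero. Also $\mathbb EX_-\to0$. So $\mathcal N(za_N)$ equals the cut count with probability tending to one. This proves the first assertion.

For the second it suffices to show that $s_N^2\sim\log N/\log\log N$ in probability. Fix a small $\varepsilon>0$ and divide $\mathbb R/N\mathbb Z$ into $\lceil N/\varepsilon\rceil$ equal arcs. With probability tending to one, the fullest contains $(1+o(1))\log N/\log\log N$ samples [23]. The Dirichlet kernel of norm one centered there is at least $1-\pi\varepsilon$ on that arc. This gives the lower bound.

For the upper bound, choose a Schwartz function $K$ with $\hat K=1$ on $[-\pi,\pi]$ and $\int|K|^2<1+\varepsilon$. Let $w(x)=(1+x^2/R^2)^{-1}$, with $R\ge1/\varepsilon$ so large that $\int|K|^2/w\le1+\varepsilon$. As $p=p*K$, the Cauchy–Schwarz inequality gives $|p|^2\le(1+\varepsilon)|p|^2*w$. The $N$-periodization $\tilde w$ of $w$ satisfies $|\tilde w'|\le\varepsilon\tilde w$, so
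$$
s_N^2\le(1+\varepsilon)e^\varepsilon\max_{1\le m\le N}\sum_{y\in Y}\tilde w(m-y).
$$
Each sum has bounded mean and independent terms in $[0,1+o(1)]$. By the Chernoff bound, it exceeds $u$ with probability at most $\exp(-(1-o(1))u\log u)$ as $u\to\infty$. Take $u=(1+\varepsilon)\log N/\log\log N$, use a union bound, and let $\varepsilon\to0$. ∎

In particular, $NF(s_1)$ is asymptotically a standard exponential variable. Since $\Gamma_1/\Gamma_2$ is uniform, $\mathbb P(s_1/s_2\le z)\to z^\lambda$ on $[0,1]$.

### 5.5 Noise amplification and network error

With independent noise of unit variance, least squares recovers the Fourier coefficients with mean squared error $\operatorname{tr}(D^*D)^{-1}$. Since $I(2)=4/\pi-1$, we have $\lambda<2$ exactly when $\beta<\pi/(4-\pi)$. In this range the error also has a limit law.

**Corollary 10.** *If $1<\beta<\pi/(4-\pi)$, then $Na_N^2\operatorname{tr}(D^*D)^{-1}$ converges in distribution to $\sum_k\Gamma_k^{-2/\lambda}$, a positive stable variable of index $\lambda/2$.*

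*Proof.* The quantity equals $\sum_k(a_N/s_k)^2$. For fixed $R$, Theorem 9 handles the terms with $s_k\le Ra_N$. By Theorem 8, there is $x_0>0$ such that $\mathbb E\mathcal N(x)\le2NF(x)$ on $[a_N,x_0]$ for large $N$. The other terms therefore have expected sum at most
$$
4Na_N^2\int_{Ra_N}^{x_0}\frac{F(x)}{x^3}\,dx+\frac{Na_N^2}{x_0^2}=\frac{4R^{\lambda-2}}{2-\lambda}+o(1),
$$
by Karamata's theorem [22]. Let $R\to\infty$. ∎

The simulations in [13] place the divergence of this error near $1/\beta=0.35$. The limiting index crosses two at $1/\beta\approx0.273$.

Theorem 9 also gives the law of the network bound in [1]. After division by $b_N^2/N^3=n^{-3+2/\lambda+o(1)}$, the quantity $\kappa^2/N^3$ converges to $\Gamma_1^{-2/\lambda}$. No fixed $\beta$ makes it $O(n^{-3})$, and it diverges when $\beta<1/I(2/3)\approx1.825$.

For comparison, the elementary largest-gap argument gives the true worst-case error of two-layer networks.

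**Proposition 11.** *Let $f$ be a real trigonometric polynomial, let $n\ge2$, and let $\Lambda$ be the length of the longest subinterval of $[-\pi,\pi]$ with no sample in its interior. Every two-layer ReLU network $\phi$ with $\|W_1\|_F\|W_2\|_F\le B$ that interpolates $f$ satisfies*
$$
\int_{-\pi}^\pi(f-\phi)^2\le3\Big(B+\int_{-\pi}^\pi|f''|\Big)^2\Lambda^3.
$$
*For $f=0$, some such network has squared error $B^2\Lambda^3/216$.*

*Proof.* The derivative of $f-\phi$ has total variation $V\le B+\int|f''|$, and has mean zero between consecutive samples. On such a gap, $|f-\phi|$ is at most $\Lambda$ times the variation there. On the two end intervals it is at most $\Lambda V$. Squaring and summing gives the upper bound.

For the example, put a symmetric hat on the longest gap, with inner weights $(1,1,1)$ and outer weights $B(1,-2,1)/\sqrt{18}$. ∎

Since $\Lambda\sim2\pi\log n/n$ in probability, the worst-case error has order $(\log n/n)^3$. Conjecture 6 of [1], read as a bound for all interpolants with a given weight bound, thus fails by a factor $\log^3n$. At fixed $\beta$, the bound through $\kappa$ exceeds the two-layer worst-case error by a factor $n^{2/\lambda+o(1)}$.

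## 6 Conclusion

At every fixed oversampling ratio, the smallest singular values of the random Fourier sampling matrix are asymptotically Poisson, and its condition number has a Fréchet limit. They are produced by rare intervals of length about $\log N$ Nyquist spacings on which the sample density follows the profile $\rho$. The order to which $\rho$ vanishes at its center is exactly the shape parameter of the limit law.

We have not determined the slowly varying function $F(x)/x^\lambda$. Finding it would turn the quantile normalization $b_N$ into a closed formula.
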